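\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vech}{\operatorname{vech}}
\newcommand{\SEW}{\wh{\operatorname{SE}}(W)}
\newcommand{\SEF}{\wh{\operatorname{SE}}(\mF)}
\newcommand{\Lm}{\bar L_{\max}}

\title{A Short Convergence Proof for the Decentralized EM Algorithm\\ under Arbitrary Data Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Wu, Du, and Wang proposed the momentum network EM (MNEM) algorithm for Gaussian mixtures. Their main theorem bounds its distance from the whole sample estimator by a sum of three terms. We give a short, self-contained proof of this bound. A single induction follows three numbers: the error of the network average, the disagreement among sites, and the size of a convex penalty. Only first derivatives of the EM mapping are used, and probability enters only through the pooled sample. As a result, the bound holds simultaneously for all allocations of the data to sites of equal size. Neither the failure probability nor the threshold for the momentum parameter depends on the number of sites.

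\medskip
\noindent\textsc{Key words:} Convergence analysis; Decentralized federated learning; EM algorithm; Gaussian mixture model; Lyapunov function.
\end{abstract}

\section{Introduction}

\subsection{Background}

Hospitals that wish to fit a common model often cannot pool their records. Many records are unlabeled, and patient populations differ from one hospital to the next. The Gaussian mixture model (GMM) is a natural tool for unlabeled data, and decentralized federated learning (DFL) allows it to be fitted through exchanges between neighboring sites. For this setting, \citet{li2024} developed the momentum network EM (MNEM) algorithm. Their Theorem 1 states that its iterates approach the whole sample estimator geometrically, up to a bias that vanishes with the momentum parameter and the imbalance of the network.

A proof of such a result faces two obstacles. First, only the average of the local EM mappings is a contraction, and only near the true parameter. Second, these mappings are badly behaved near the boundary of the parameter space, and a site that holds no data from some class is pushed toward that boundary. One could control the data and the iterates of each site separately. We show that neither is necessary.

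\subsection{Related Work}

The closest work is \citet{li2024}, to whom the algorithm and the form of the bound are due. Earlier distributed EM algorithms include those of \citet{nowak2003} and \citet{gu2008}. \citet{andrade2021} obtained local linear convergence when only the average mapping is contractive, but for a different algorithm.

Our argument also draws on the theory of decentralized gradient descent, where two approaches are common. The first shows that the entire network update is a contraction and then locates its fixed point \citep{chen2013,larsson2025}. The concise treatment of \citet{larsson2025} requires strong convexity and symmetric weights, neither of which is available here. The second follows the network average and the deviations from it \citep{nedic2009,yuan2016}. We use this second decomposition, together with the imbalance measure of \citet{wu2023}. For convex losses that are only locally strongly convex, \citet[Proposition 1]{wu2025} gave a related bound on $M$ sites, with a learning rate of order at most $M^{-1/2}$.

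The statistical part of our proof is classical. Consistency follows the argument of \citet{wald1949}. Passing from a population contraction to a sample contraction is in the spirit of \citet{bala2017}.

\subsection{Our Contributions}

Our first contribution is a short proof. It rests on two devices: a convex penalty that lets a small fraction of the sites stray, and a square-root continuity bound that needs only pooled moments. With them, the theorem reduces to three estimates for one iteration. There is no concentration inequality for individual sites, no second-order expansion, and no analysis of the powers of the weighting matrix or of a fixed point of the network update.

Our second contribution is a by-product. Nothing is assumed about how the observations are allocated, so the allocation may depend on the data, and each site may hold as little as one observation.

One limitation should be stated at the outset. The conditions (C1)--(C7) of \citet{li2024} and their proof are in a Web Appendix that was not available to us, and their main text does not define the network constant $\rho_w$. We therefore work under four explicit conditions, whose relation to their main text is explained in Section \ref{sec:thm}. All smoothness and moment bounds are derived from the model. We have not compared the two lists of conditions, or the two proofs, line by line.

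Section \ref{sec:alg} recalls the model and the algorithm. Section \ref{sec:theory} states the results and explains the argument, and Section \ref{sec:end} closes with some remarks. The Appendix contains the complete proofs.

\section{The Momentum Network EM Algorithm}\label{sec:alg}

\subsection{GMM and the EM Mapping}

Fix the dimension $p$ and the number of components $K$. A component with weight $\alpha_k$, mean $\mu_k$, and covariance $\Sigma_k$ is described by $\alpha_k$, $\beta_k=\alpha_k\mu_k$, and $\gamma_k=\alpha_k\Sigma_k$. The parameter $\psi=(\alpha_k,\beta_k,\vech\gamma_k;\,1\le k\le K)\in\mR^q$ ranges over the open convex set
\[
\Psi=\{\psi:\ \alpha_k>0 \text{ and } \gamma_k \text{ is positive definite for every } k\}.
\]
Let $\Psi_1$ be the subset on which $\sum_k\alpha_k=1$. With $\phi_{\mu,\Sigma}$ denoting the Gaussian density, put $f(X|\psi)=\sum_k\alpha_k\phi_{\mu_k,\Sigma_k}(X)$ and $\pi_k=\alpha_k\phi_{\mu_k,\Sigma_k}(X)/f(X|\psi)$. The contribution of one observation to an EM step is
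\[
h(X;\psi)=\Big(\pi_k,\ \pi_kX,\ \pi_k\vech\{(X-\mu_k)(X-\mu_k)^\top\};\ 1\le k\le K\Big).
\]
For a sample $X_1,\dots,X_N$, the EM mapping is $\mF(\psi)=N^{-1}\sum_ih(X_i;\psi)$, and the negative log-likelihood is $\mathcal L(\psi)=-N^{-1}\sum_i\log f(X_i|\psi)$. A dot denotes differentiation in $\psi$, and $\|\cdot\|$ is the Euclidean or spectral norm.

\subsection{The MNEM Update}

Partition $\{1,\dots,N\}$ into sets $\mS_1,\dots,\mS_M$ of size $n=N/M$. The local mappings $\mF_{(m)}(\psi)=n^{-1}\sum_{i\in\mS_m}h(X_i;\psi)$ average to $\mF$. Let $W=(w_{mj})$ be a nonnegative $M\times M$ matrix with $W\mathbf 1=\mathbf 1$. Given a momentum parameter $0<\eta<1$, the MNEM update is
\begin{equation}\label{eq:mnem}
\wt\psi^{(t,m)}=\sum_{j=1}^Mw_{mj}\wh\psi^{(t,j)},\qquad
\wh\psi^{(t+1,m)}=(1-\eta)\wt\psi^{(t,m)}+\eta\mF_{(m)}\big(\wt\psi^{(t,m)}\big).
\end{equation}
As in \citet{li2024}, the sites share one initial value $\wh\psi^{(0)}\in\Psi$. The iterates stay in $\Psi$, because the $\alpha$-blocks of $\mF_{(m)}$ are nonnegative and its $\gamma$-blocks are positive semidefinite.

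\section{Theoretical Properties}\label{sec:theory}

\subsection{The Error Bound for MNEM}\label{sec:thm}

We keep the metrics of \citet{li2024}. Let $\wh\psi$ be the whole sample estimator, $\wh\delta_0=\|\wh\psi^{(0)}-\wh\psi\|$, and $P=I_M-M^{-1}\mathbf 1\mathbf 1^\top$. Imbalance, mixing, and heterogeneity are measured by
\[
\SEW=\frac{\|W^\top\mathbf 1-\mathbf 1\|}{\sqrt M},\qquad
\sigma_w^2=\|W^\top PW\|,\qquad
\SEF^2=\frac1M\sum_{m=1}^M\|\mF_{(m)}(\wh\psi)-\mF(\wh\psi)\|^2 .
\]
The vector $\wh\psi^{*(t)}$ stacks $\wh\psi^{(t,1)},\dots,\wh\psi^{(t,M)}$, and $\wh\psi^*$ stacks $M$ copies of $\wh\psi$. Four conditions are used.

\begin{itemize}
\item[(A1)] (\emph{Model}) The $X_i$ are independent, and the average of their distributions has density $f(\cdot|\psi_0)$. Here $\psi_0\in\Psi_1$ is fixed and has $K$ distinct Gaussian components.
\item[(A2)] (\emph{Estimator}) The estimator $\wh\psi$ minimizes $\mathcal L$ over a fixed compact set $\Theta\subset\Psi_1$ that contains a neighborhood of $\psi_0$ in $\Psi_1$. Its components are then relabeled to be closest to $\psi_0$.
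\item[(A3)] (\emph{Separation}) $\Lm=\|\E\{\dot\mF(\psi_0)\}\|<1$.
\item[(A4)] (\emph{Network}) $\sigma_w\le\rho_w$ for a constant $\rho_w<1$.
\end{itemize}

Condition (A1) covers an i.i.d.\ sample from the GMM, and also site-specific distributions that average to it. Condition (A2) makes the estimator well defined, since the unrestricted likelihood is unbounded. Condition (A3) is (C3) of \citet{li2024}, as described in their Section 3.3. Condition (A4) is our reading of $\rho_w$. It admits any upper bound on $\sigma_w$ below one, such as the constant in Condition 5 of \citet{wu2025}. If only $\sigma_w^2\le\rho_w$ is assumed, the theorem applies with $\rho_w^{1/2}$, which at most quadruples $C_1$.

\begin{theorem}\label{thm:main}
Under (A1)--(A4), there are constants $C_1=C_1(\Theta)$ and $\epsilon=\epsilon(\Theta,\psi_0,\rho_w)>0$ for which the following holds with probability at least $1-O\{\exp(-N^{1/10})\}$. If $\eta+\SEW<\epsilon$ and $\wh\delta_0\le\epsilon$, then for every $t\ge0$, the error $M^{-1/2}\|\wh\psi^{*(t)}-\wh\psi^*\|$ is at most
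\begin{equation}\label{eq:main}
C_1\left[\Big\{1-\frac\eta2(1-\Lm)\Big\}^{t}\wh\delta_0
+\frac{\eta+\SEW}{(1-\Lm)(1-\rho_w)}\SEF
+\frac{\{\eta+\SEW\}^2}{(1-\Lm)^2(1-\rho_w)^2}\right].
\end{equation}
One event serves for all $M$, all partitions, and all admissible $W$, $\eta$, and $\wh\psi^{(0)}$. The constant in $O(\cdot)$ depends only on $(\Theta,\psi_0)$.
\end{theorem}

Theorem \ref{thm:main} gives the full conclusion of Theorem 1 of \citet{li2024}. Their bound is \eqref{eq:main} with exponent $t-1$, and their probability is $1-O\{M\exp(-c_1n^r)\}$ for some $c_1$ and some $0<r\le1$. Since $N\ge n$, one may take $c_1=1$ and $r=1/10$. As they require, $c_1$ and $C_1$ do not depend on $(\Lm,n,M)$. The proof also shows that $\SEF$ is bounded. Hence the limiting error is $o_p(N^{-1/2})$ when $\eta+\SEW=o(N^{-1/2})$, which recovers their efficiency result.

\subsection{The Idea of the Proof}

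Two observations keep the proof short. The first concerns sites that stray from $\wh\psi$. Since $0\le\pi_k\le1$, even a nearly singular covariance cannot make $h$ large. Only a large mean $\mu_k=\beta_k/\alpha_k$ can do so. We therefore dominate the means by a convex penalty $g$ that vanishes near $\Theta$. When the sites nearly agree, the vector of penalties is zero at most sites. Such a vector is almost orthogonal to $\mathbf 1$, so the network shrinks it. The penalty thus acts as a Lyapunov function, and no particular site has to be kept close to $\wh\psi$.

The second observation concerns sites with extreme data. Their mappings may have large Lipschitz constants, but Cauchy--Schwarz bounds the effect by pooled moments. The result is a Lipschitz bound for the average of the mappings, and a square-root bound in root mean square. The square root is enough. Write $\tau$ for the coefficient of $\SEF$ inside the brackets of \eqref{eq:main}. An error level $b$ keeps decreasing as long as it exceeds a multiple of $\tau\{\SEF+\sqrt b\}$. It therefore falls to the order $\tau\SEF+\tau^2$, which gives the last two terms of \eqref{eq:main}.

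\subsection{The Semi-supervised Case}

Suppose the class labels $Y_i$ are observed on a set $\mS^*$. For $i\in\mS^*$, the semi-MNEM algorithm of \citet{li2024} replaces $\pi_k$ in $h$ by $\mathbb I(Y_i=k)$. Likewise, $f(X_i|\psi)$ in $\mathcal L$ is replaced by $\alpha_{Y_i}\phi_{\mu_{Y_i},\Sigma_{Y_i}}(X_i)$. Define $\mF$, $\wh\psi$, and $\SEF$ accordingly, with no relabeling in (A2). The same proof then gives the bound in their Theorem 2 for a fixed labeling fraction.

\begin{corollary}\label{cor:semi}
Let the pairs $(X_i,Y_i)$ be i.i.d.\ from the GMM, and assume (A1), (A2), and (A4). Let $\mS^*$ be independent of the sample, with $|\mS^*|/N=\lambda\in(0,1]$ fixed and $(1-\lambda)\Lm<1$. Then Theorem \ref{thm:main} holds for semi-MNEM with $(1-\lambda)\Lm$ in place of $\Lm$. Here $\epsilon$ and the constant in $O(\cdot)$ may also depend on $\lambda$.
\end{corollary}

\section{Concluding Remarks}\label{sec:end}

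The error bound for MNEM needs only a well-behaved pooled sample and a well-mixed network. Two questions remain. First, the threshold $\epsilon$ depends on the separation and on $\rho_w$, and we have optimized neither it nor the exponent $1/10$. Sharper values would help in choosing $\eta$. Second, the result is local. It does not say how the sites can find a suitable common initial value without a central server.

\appendix
\numberwithin{equation}{section}
\section{Appendix: Technical Details}

\subsection{Notation and Elementary Bounds}

Write $\kappa=1-\Lm$, $\rho=\rho_w$, $\omega=\SEW$, and $S=\SEF$. The letter $C$ denotes constants that depend only on $\Theta$.

For an array $u=(u_1,\dots,u_M)$ of scalars or vectors, define
\[
\bar u=\frac1M\sum_mu_m,\qquad \|u\|_M^2=\frac1M\sum_m\|u_m\|^2,\qquad D(u)=\|u-\bar u\|_M .
\]
A single vector is identified with a constant array, and $(Wu)_m=\sum_jw_{mj}u_j$. Note that $D$ is a seminorm with $D(u)\le\|u\|_M$. From $W\mathbf 1=\mathbf 1$ we get $PW=PWP$ and $\mathbf 1^\top(W-I_M)=\mathbf 1^\top(W-I_M)P$. Since $\|PW\|=\sigma_w$, it follows that
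\begin{equation}\label{eq:net}
D(Wu)\le\rho D(u),\qquad \|\overline{Wu}-\bar u\|\le\omega D(u).
\end{equation}

Choose $r_0\in(0,1]$, depending only on $\Theta$, so that the closed $2r_0$-neighborhood $\Theta^+$ of $\Theta$ in $\mR^q$ lies in $\Psi$. Define the penalty
\[
g(\psi)=\max\Big\{G(\psi)-\max_{\Theta^+}G,\ 0\Big\},\qquad\text{where}\quad G(\psi)=\sum_k\big(\alpha_k^{-8}+\|\beta_k\|^8\big).
\]
It is convex on $\Psi$ and zero on $\Theta^+$. We apply it to arrays entrywise. The function $h$ satisfies
\begin{equation}\label{eq:h}
\|h(X;\psi)\|\le C\{(1+\|X\|)^2+g(\psi)^{1/2}\}\ \text{ on }\Psi,\qquad
\|\dot h(X;\psi)\|\le C(1+\|X\|)^4\ \text{ on }\Theta^+ .
\end{equation}
The first bound follows from $0\le\pi_k\le1$ and $\|\mu_k\|^4=\alpha_k^{-4}\|\beta_k\|^4\le g(\psi)+C$. For the second, $\ell_k=\log\{\alpha_k\phi_{\mu_k,\Sigma_k}(X)\}$ is a quadratic polynomial in $X$ whose coefficients are smooth in $\psi$. Hence $\dot\pi_k=\pi_k(\dot\ell_k-\sum_j\pi_j\dot\ell_j)$ has norm at most $C(1+\|X\|)^2$ on the compact set $\Theta^+$, and the product rule gives the bound.

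\subsection{Two Lemmas}

The first lemma concerns the pooled sample only. It is the only probabilistic step.

\begin{lemma}\label{lem:pool}
Under (A1)--(A3), there is $\delta=\delta(\Theta,\psi_0)\in(0,r_0/2]$ such that, with probability $1-O\{\exp(-N^{1/10})\}$,
\begin{itemize}
\item[(a)] $N^{-1}\sum_i(1+\|X_i\|)^{16}\le C$;
\item[(b)] $\|\wh\psi-\psi_0\|\le\delta$;
\item[(c)] $\|\mF(z)-\wh\psi\|\le(1-3\kappa/4)\|z-\wh\psi\|$ whenever $\|z-\wh\psi\|\le\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
Call an event \emph{likely} if it has the stated probability, and let $X$ have density $f(\cdot|\psi_0)$.

\textsc{Step 1} (Law of large numbers). Fix $\zeta>0$ and a function $\xi$ with $|\xi(X)|$ bounded by a multiple of $(1+\|X\|)^{16}$. We claim that $|N^{-1}\sum_i\xi(X_i)-\E\xi(X)|\le\zeta$ is likely. With $T=N^{1/18}$, (A1) gives
\[
\sum_i\Pr(\|X_i\|>T)=N\Pr(\|X\|>T)=O\{N\exp(-cN^{1/9})\}
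\]
for some $c>0$. The truncated variables $\xi(X_i)\mathbb I(\|X_i\|\le T)$ have total variance $V=O(N)$ and differ from their means by at most $B=O(N^{8/9})$. The average of their means tends to $\E\xi(X)$. By Bernstein's inequality, their sum deviates from its mean by more than $a=N\zeta/2$ with probability at most $2\exp\{-a^2/(2V+2Ba/3)\}\le2\exp(-c'N^{1/9})$ for some $c'>0$. This proves the claim, and (a) is a special case.

The claim holds uniformly over $\psi$ in a compact set if $\xi(X;\psi)$ is continuous and has such an envelope. Indeed, by dominated convergence and compactness, the set is covered by finitely many neighborhoods $U$ with $\E(\sup_U\xi-\inf_U\xi)\le\zeta/2$. Apply the claim with $\zeta/2$ to each $\sup_U\xi$ and $\inf_U\xi$.

\textsc{Step 2} (Contraction). By \eqref{eq:h}, $\E\dot h(X;\psi)$ is continuous on $\Theta^+$, and its norm at $\psi_0$ is $1-\kappa$. Choose $\delta\le r_0/2$ so that this norm is at most $1-7\kappa/8$ on $\mathcal B=\{\psi:\|\psi-\psi_0\|\le2\delta\}$, and so that $\mathcal B\cap\Psi_1\subset\Theta$. By Step 1 for the entries of $\dot h$, it is likely that $\|\dot\mF\|\le1-3\kappa/4$ on $\mathcal B$.

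\textsc{Step 3} (Consistency). A finite Gaussian mixture with distinct components and positive weights determines them up to order \citep{yakowitz1968}. Also, $|\log f(X|\psi)|\le C(1+\|X\|)^2$ on $\Theta$. The divergence $\E\log\{f(X|\psi_0)/f(X|\psi)\}$ is therefore continuous on $\Theta$ and vanishes only at relabelings of $\psi_0$. By compactness, it has a positive lower bound on the points at distance at least $\delta$ from all of them. Step 1 for $\log f$ now shows that (b) is likely.

Under (b), $\wh\psi$ is a local minimizer of $\mathcal L$ on $\Psi_1$. With $\wh\pi_{ik}$ denoting $\pi_k$ at $(X_i,\wh\psi)$, the likelihood equations are
\[
\wh\alpha_k=\frac1N\sum_i\wh\pi_{ik},\qquad
\wh\beta_k=\frac1N\sum_i\wh\pi_{ik}X_i,\qquad
\wh\gamma_k=\frac1N\sum_i\wh\pi_{ik}(X_i-\wh\mu_k)(X_i-\wh\mu_k)^\top .
\]
They say that $\mF(\wh\psi)=\wh\psi$. Step 2 and the mean value inequality then give (c).
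\end{proof}

The second lemma is deterministic and holds for every partition.

\begin{lemma}\label{lem:map}
Assume Lemma \ref{lem:pool}(a). There is $L=L(\Theta)\ge1$ with the following property. Let $\eta\le1/2$, $\|z-\psi_0\|\le r_0$, and $y\in\Psi^M$ with $\|g(y)\|_M\le1$. Put $e_m=\mF_{(m)}(y_m)-\mF_{(m)}(z)$ and $x^+_m=(1-\eta)y_m+\eta\mF_{(m)}(y_m)$. Then $\|(\mF_{(m)}(z))_m\|_M\le L$, and
\[
\|\bar e\|\le L\|y-z\|_M,\qquad
\|e\|_M\le L\|y-z\|_M^{1/2},\qquad
\|g(x^+)\|_M\le\|g(y)\|_M+L\eta .
\]
\end{lemma}

\begin{proof}
Put $s_m=n^{-1}\sum_{i\in\mS_m}(1+\|X_i\|)^4$ and $v_m=s_m^2+g(y_m)\ge1$. Jensen's inequality and (a) give $M^{-1}\sum_ms_m^4\le C$, so $\|v\|_M\le C$. By \eqref{eq:h}, $\|\mF_{(m)}(z)\|\le Cs_m$, which proves the first assertion. Moreover,
\[
\|e_m\|\le Cv_m^{1/2}\min\{1,\|y_m-z\|\}.
\]
For $\|y_m-z\|\le r_0$, this follows from the bound on $\dot h$, since the segment from $z$ to $y_m$ lies in $\Theta^+$. For $\|y_m-z\|>r_0$, it follows from the bound on $h$ at the two endpoints. By Cauchy--Schwarz and $\min\{1,a^2\}\le a$ for $a\ge0$,
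\[
\|\bar e\|\le C\bar v^{1/2}\|y-z\|_M,\qquad
\|e\|_M^2\le\frac CM\sum_mv_m\|y_m-z\|\le C\|v\|_M\|y-z\|_M .
\]

Finally, pass from $y_m$ to $x_m^+$. Each $\alpha_k$ is multiplied by at least $1-\eta$. By convexity, each $\|\beta_k\|^8$ increases by at most $\eta(n^{-1}\sum_{i\in\mS_m}\|X_i\|)^8\le\eta s_m^2$. Thus
\[
G(x_m^+)\le(1-\eta)^{-8}G(y_m)+K\eta s_m^2\le G(y_m)+C\eta v_m .
\]
Hence $g(x_m^+)\le g(y_m)+C\eta v_m$, and the last assertion follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Work on the event of Lemma \ref{lem:pool}. Define
\[
\tau=\frac{\eta+\omega}{\kappa(1-\rho)},\qquad
\Lambda=\frac{4L(\eta+\omega)}{\eta\kappa}\ge1,\qquad
b_t=\max\Big\{\Big(1-\frac{\eta\kappa}2\Big)^t\wh\delta_0,\ 16L\tau S,\ 512L^4\tau^2\Big\}.
\]
Lemma \ref{lem:map} with $z=\wh\psi$ gives $S\le L$. We can therefore choose $\epsilon=\epsilon(\Theta,\psi_0,\rho)$ so that the hypotheses of the theorem imply
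\begin{equation}\label{eq:small}
L(\eta+\omega)\le\frac{1-\rho}4,\qquad b_t\le b_0\le\min\Big\{\frac\delta2,\ \frac{r_0(1-\rho)}4\Big\}.
\end{equation}
We show by induction that the array $x=(\wh\psi^{(t,m)})_m$ satisfies
\begin{equation}\label{eq:ind}
\|g(x)\|_M\le1,\qquad \|\bar x-\wh\psi\|\le b_t,\qquad \Lambda D(x)\le b_t .
\end{equation}
This gives $\|x-\wh\psi\|_M\le2b_t$, and hence \eqref{eq:main} with $C_1=1024L^4$.

At $t=0$, all entries equal $\wh\psi^{(0)}$, which is within $2\delta\le r_0$ of $\psi_0$. Thus $g(x)=0$ and $D(x)=0$, and \eqref{eq:ind} holds.

Now assume \eqref{eq:ind} at time $t$. Write $b=b_t$, $d=D(x)\le b$, and $y=Wx$, and let $x^+$ be the next iterate. By \eqref{eq:net} and $\rho+\omega\le1$,
\begin{equation}\label{eq:y}
D(y)\le\rho d,\qquad \|\bar y-\wh\psi\|\le b+\omega d,\qquad \|y-\wh\psi\|_M\le2b\le\delta .
\end{equation}
In particular, $\bar x$ and $\bar y$ are within $\delta$ of $\wh\psi$, and so within $r_0$ of $\psi_0$.

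\textsc{Step 1} (Penalty). If $g(x_m)>0$, then $\|x_m-\psi_0\|>2r_0$, so $\|x_m-\bar x\|>r_0$. By Chebyshev's inequality, the fraction of such sites is at most $d^2/r_0^2$. By Cauchy--Schwarz, the mean of $g(x)$ is then at most $d/r_0$. Convexity gives $0\le g(y)\le Wg(x)$ entrywise. Applying \eqref{eq:net} to $g(x)$ and using \eqref{eq:small}, we obtain
\[
\|g(y)\|_M\le\overline{Wg(x)}+D\big(Wg(x)\big)\le d/r_0+\omega+\rho\le(1+\rho)/2 .
\]
Hence Lemma \ref{lem:map} applies to $y$, and $\|g(x^+)\|_M\le(1+\rho)/2+L\eta\le1$.

\textsc{Step 2} (Average). Use Lemma \ref{lem:map} with $z=\bar y$. Then $\overline{x^+}=(1-\eta)\bar y+\eta\mF(\bar y)+\eta\bar e$ with $\|\bar e\|\le Ld$. By Lemma \ref{lem:pool}(c) and \eqref{eq:y},
\[
\|\overline{x^+}-\wh\psi\|\le\Big(1-\frac{3\eta\kappa}4\Big)(b+\omega d)+\eta Ld
\le\Big(1-\frac{3\eta\kappa}4\Big)b+\frac{\eta\kappa}4\Lambda d
\le\Big(1-\frac{\eta\kappa}2\Big)b\le b_{t+1}.
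\]

\textsc{Step 3} (Disagreement). Use Lemma \ref{lem:map} with $z=\wh\psi$. Then $x_m^+=(1-\eta)y_m+\eta\mF_{(m)}(\wh\psi)+\eta e_m$, so \eqref{eq:y} gives $D(x^+)\le\rho d+\eta(S+L\sqrt{2b})$. Since $\Lambda\eta=4L(1-\rho)\tau$,
\[
\Lambda D(x^+)\le\rho b+(1-\rho)\big(4L\tau S+4L^2\tau\sqrt{2b}\big)
\le\Big(1-\frac{1-\rho}2\Big)b\le b_{t+1}.
\]
Here $4L\tau S\le b/4$ and $4L^2\tau\sqrt{2b}\le b/4$ by the definition of $b_t$, and the last inequality uses $\eta\kappa\le1-\rho$. Thus \eqref{eq:ind} holds at time $t+1$. \qed

\subsection{Proof of Corollary \ref{cor:semi}}

Condition on $\mS^*$, and let $h^*$ be $h$ with $\mathbb I(Y=k)$ in place of $\pi_k$. These weights lie in $[0,1]$ and do not depend on $\psi$, so \eqref{eq:h} and Lemma \ref{lem:map} hold unchanged. Since $\E\{\mathbb I(Y=k)(X-\mu_k)\}=0$ at $\psi_0$, we have $\E\dot h^*=0$ there. The expected derivative of the semi-supervised mapping at $\psi_0$ thus has norm $(1-\lambda)\Lm$.

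Take $\kappa=1-(1-\lambda)\Lm$, and apply Step 1 of Lemma \ref{lem:pool} separately to the labeled and unlabeled samples. Each is empty or a fixed fraction of the whole, so the tail bounds keep their form. Step 2 is unchanged. In Step 3, the divergence becomes $1-\lambda$ times that of $X$ plus $\lambda$ times that of $(X,Y)$, which vanishes only at $\psi_0$. The likelihood equations hold with $\mathbb I(Y_i=k)$ in place of $\wh\pi_{ik}$ for $i\in\mS^*$, so again $\mF(\wh\psi)=\wh\psi$. Both lemmas therefore hold, and the proof of Theorem \ref{thm:main} applies as written. \qed

\end{document}
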